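# Are we really following the plug-in flow?

Claude

*Autonomous unpublished manuscript*

### The price of mode selection in reward guidance

**Abstract.** Plug-in reward guidance differentiates a reward through $k$ posterior samples at each of $N$ solver steps. Its bias has been studied through the *plug-in flow*, the limit $N\to\infty$. We ask what the sampler does before this limit sets in. For Gaussian mixtures of width $\sigma\to0$ with generic centres, in any fixed dimension and for any $C^1$ reward, we find a family of deterministic limits indexed by $\beta=\lim\sigma\sqrt{2\log(Nk)}$. The sampler compares modes by integrating the reward gradient along the Gabriel graph of the centres, and it omits every point farther than $\beta$ from a centre. This gives the sharp budget $Nk=\exp((L^2+o(1))/8\sigma^2)$ for recovering the tilted mode weights, where $L$ is the length of the longest Gabriel edge. Subexponential budgets leave the mode weights unchanged. Every intermediate budget can select the worst mode with probability close to one, even as $k\to\infty$. For quadratic rewards, a finite step count acts as an explicit reward damping.

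## 1 Introduction

Reward guidance aims to turn a sampler for $\rho_1$ into a sampler for the tilt $\tilde\rho_1\propto\rho_1e^{\lambda r}$. A common implementation estimates the Doob $h$-function from $k$ posterior samples and backpropagates through them. Dandapanthula and Boffi [1] show that the Monte Carlo noise averages out as the step size vanishes, and they study the resulting plug-in flow. They argue that this flow cannot select distant modes, and prove it for a step reward whose gradient is zero almost everywhere.

For differentiable rewards, the plug-in flow does select modes (Proposition 5). However, the drift responsible comes from rare posterior samples that land between modes and have very large Jacobians. A finite run sees only some of them. We therefore ask:

> *Which flow does plug-in guidance follow on a finite budget, and what budget buys the right mode weights?*

Our **main contributions** are:

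1. We determine the limit of the sampler at every exponential budget, including its final output (Theorems 1 and 2).
2. We find the sharp budget for recovering the tilted mode weights, and show that a smaller one can reverse the preference between modes (Theorem 3).
3. For quadratic rewards and one particle, we show that the reward gap across an edge $e$ is multiplied by $\min\{1,\sigma\sqrt{8\log N}/|e|\}$ (Corollary 4).

## 2 Background on plug-in guidance

### 2.1 The target and the sampler

Fix distinct centres $\mu_1,\dots,\mu_m\in\mathbb R^d$ with $m\ge2$, positive weights $\pi_i$, a reward $r\in C^1(\mathbb R^d)$ and $\lambda>0$. We let $\sigma\to0$ in
$$\rho_1=\sum_i\pi_i\,\mathcal N(\mu_i,\sigma^2I).\tag{1}$$
Write $H=e^{\lambda r}$. The tilted mode weights are $\tilde\pi_i\propto\pi_iH(\mu_i)$.

Let $b_t$ be the probability flow velocity of $I_t=(1-t)I_0+tI_1$, where $I_0\sim\mathcal N(0,I)$ and $I_1\sim\rho_1$ are independent. The GLASS flow [2] is the same construction with the posterior law of $(I_1\mid I_t=x)$ as its target. Let $X(\xi;t,x)$ be its endpoint when started from $\xi\sim\mathcal N(0,I)$. Meta flow maps [3] are trained to reproduce this map.

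With $t_n=n/N$ and the memoryless noise schedule, the sampler of [1] is
$$\bar x_{n+1}=\bar x_n+\frac1N\left[b_{t_n}(x)+\frac{1-t_n}{t_n}\nabla_x\log\frac1k\sum_{a=1}^kH\big(X(\xi_{n,a};t_n,x)\big)\right]_{x=\bar x_n},\tag{2}$$
where the $\xi_{n,a}$ are independent. The singularity at $t_0=0$ is removable (Appendix A.1). For $\bar x_0\sim\mathcal N(0,I)$, let $P_i$ be the probability that $\mu_i$ is the centre nearest to $\bar x_N$.

### 2.2 The posterior flow and the Gabriel graph

Let $\mathcal W$ be the open probability simplex, $\bar\mu(w)=\sum_iw_i\mu_i$, and $\varphi$ the standard Gaussian density. For $w\in\mathcal W$ define
$$p_s(z)=\sum_iw_i\varphi(z-s\mu_i),\qquad q_i(s,z)=\frac{w_i\varphi(z-s\mu_i)}{p_s(z)},$$
and consider the flow
$$z_s'=\bar\mu(q(s,z_s)),\qquad z_0=\xi.\tag{3}$$
Since $\partial_sp_s+\operatorname{div}(p_s\bar\mu(q))=0$, the point $z_s$ has density $p_s$. Thus $Y_s=z_s/s$ has law $\sum_iw_i\mathcal N(\mu_i,s^{-2}I)$.

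Replace $w$ by $w_i^\theta\propto w_ie^{\theta\cdot\mu_i}$, keep $\xi$ fixed, and put $J_s=\partial_\theta Y_s|_{\theta=0}$. Up to affine changes, $Y_S$ and $J_S$ with $S\approx1/\sigma$ are a GLASS sample and its Jacobian in $x$ (Appendix A.1).

A segment $e=[\mu_i,\mu_j]$ is a *Gabriel edge* [4] if the closed ball with diameter $e$ contains no other centre. Throughout, we assume:

> **(G)** If the open ball with diameter $[\mu_i,\mu_j]$ contains no centre, then $[\mu_i,\mu_j]$ is a Gabriel edge.

This holds whenever no three centres form a right angle. Orient the edges arbitrarily. Let $G$ be their union, $L$ their greatest length, and $\delta(y)=\min_i|y-\mu_i|$.

## 3 Related work

**Theory of plug-in guidance.** The closest results are the convergence of (2) to the plug-in flow as $N\to\infty$ [1], and the consistency of the estimator as $k\to\infty$ [3]. Both keep the target fixed. We determine when these limits take effect for separated modes and what replaces them at smaller budgets. Takakura et al. [5] estimate the gradient of the posterior mean reward by a score-function method. They prove reward improvement for the guided SDE and observe mode selection numerically. Guo et al. [6] analyze a different finite-sample attenuation, caused by self-normalization.

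**Pathwise gradients.** The interpretation of a reparameterization gradient as a probability flux is developed in [7, 8]. Its instability for mixtures is documented in [9], and generators for separated modes are known to need large derivatives [10]. Suh et al. [11] call the resulting failure of an unbiased estimator *empirical bias*. We compute this bias and follow it through the sampler. Our averaging step uses the classical truncation proof of the weak law of large numbers, with the martingale and Grönwall argument of [1].

**Geometry of flows to finite sets.** Attraction to data points, terminal dynamics and basins are studied in [12, 13, 14]. The relation between Gabriel edges and saddles of the distance function is classical [15]. We need quantitative control of the Jacobian on exponentially unlikely trajectories, which Lemma 6 provides. Proposition 5 computes a density along characteristics, a method also used for classifier-free guidance (see, e.g., [16]).

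## 4 Theoretical results

### 4.1 The finite-budget flow

The law of a posterior sample concentrates on the centres. Once it is weighted by the Jacobian, it spreads along the Gabriel edges with a constant flux on each.

**Theorem 1 (Flux between modes).** *There are $C^1$ functions $F_e:\mathcal W\to\mathbb R^d$, depending only on the centres, with the following property. If $S\to\infty$ and the weights in (3) converge to $w\in\mathcal W$, then for every bounded continuous vector field $\psi$,*
$$\mathbb E[J_S^\top\psi(Y_S)]\longrightarrow\sum_eF_e(w)\int_e\psi\cdot dy.\tag{4}$$
*For all real $f_1,\dots,f_m$, they satisfy the conservation law*
$$\sum_{e:\,i\to j}F_e(w)(f_j-f_i)=\sum_iw_if_i\,(\mu_i-\bar\mu(w)).\tag{5}$$

The proof is in Appendix C.1. If $G$ is a tree, (5) determines the fluxes. For two modes, $F_e=w_1w_2(\mu_2-\mu_1)$.

A run draws $Nk$ samples, which reach a distance of about $\sigma\sqrt{2\log(Nk)}$ from the centres. From now on we assume that, as $\sigma\to0$,
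$$N\to\infty,\qquad k\to\kappa\in\{1,2,\dots,\infty\},\qquad\sigma\sqrt{2\log(Nk)}\to\beta\in[0,\infty).\tag{6}$$
With $i_2,i_3,\dots$ independent indices of law $w$, define
$$\ell_w(y)=\begin{cases}\kappa\,\mathbb E\log\big(H(y)+\sum_{a=2}^\kappa H(\mu_{i_a})\big),&\kappa<\infty,\\[2pt] H(y)\big/\sum_iw_iH(\mu_i),&\kappa=\infty.\end{cases}$$
For one particle, $\ell_w=\lambda r$. The *visible gap* across an edge and the resulting guidance are
$$g_e(w)=\int_{e\cap\{\delta<\beta\}}\nabla\ell_w\cdot dy,\qquad\Gamma_\beta(w)=\sum_eF_e(w)\,g_e(w).\tag{7}$$
The integral covers the two end pieces of length $\beta$. It covers the whole edge when $|e|\le2\beta$.

**Theorem 2 (Finite-budget flow).** *Fix the seed $\bar x_0=x_0$. Let $(x_t)_{0\le t<t_*}$, with $t_*\le1$, be the maximal solution of*
$$\boxed{\ \dot x_t=\frac{\bar\mu(w_t(x_t))+\Gamma_\beta(w_t(x_t))-x_t}{1-t},\qquad w_t(x)_i\propto\pi_i\,e^{-|x-t\mu_i|^2/2(1-t)^2}.\ }\tag{8}$$

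*(i) For every $T<t_*$, we have $\max_{t_n\le T}|\bar x_n-x_{t_n}|\to0$ in probability.*

*(ii) If $t_*=1$ and $x_t\to\mu_i$ as $t\uparrow1$, then $\bar x_N\to\mu_i$ in probability.*

Appendix C.3 contains the proof. We have $t_*=1$ whenever $\Gamma_\beta$ is bounded. By (5), this includes all trees and the cases $\beta=0$ and $\beta\ge L/2$.

When $\beta\ge L/2$, (5) gives
$$\Gamma_\beta(w)=\sum_iw_i\,\ell_w(\mu_i)\,(\mu_i-\bar\mu(w)).\tag{9}$$
For finite $\kappa$, this equals $\partial_\theta\mathbb E_{w^\theta}\log\sum_{a=1}^\kappa H(\mu_{i_a})$ at $\theta=0$. So (8) is then the plug-in flow at zero mode width. For $\beta<L/2$, the sampler still becomes deterministic given its seed, but it uses the visible gaps in place of the true ones.

### 4.2 The sharp budget for mode selection

**Theorem 3 (Three budget regimes).**

*(i) (No selection.) If $\beta=0$, then $P_i\to\pi_i$ for every reward and every $\kappa$.*

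*(ii) (Correct selection.) If $\beta\ge L/2$ and $\kappa=\infty$, then $P_i\to\tilde\pi_i$ for every reward.*

*(iii) (Wrong selection.) Let $0<\beta<L/2$ and $\varepsilon\in(0,1)$. There are weights $\pi$, a reward $r\in C_c^\infty$ and indices $i\ne j$ such that $\mu_i$ has strictly the lowest reward among the centres and, for every $\kappa$,*
$$\tilde\pi_j\ge1-\varepsilon,\qquad\liminf_{\sigma\to0}P_i\ge1-\varepsilon.$$

See Appendix C.4 for the proof. For any given centres satisfying (G), the least budget that recovers the tilted mode weights for all $\pi$ and $r$ is therefore
$$Nk=\exp\!\Big(\frac{L^2+o(1)}{8\sigma^2}\Big).$$
Steps and particles are interchangeable here, provided both tend to infinity. By comparison, if $r$ is bounded above, rejection sampling from the unguided model needs $O(1)$ draws on average.

### 4.3 One particle: the step count as reward damping

**Corollary 4 (Implicit damping).** *If $\kappa=1$ and $r$ is a quadratic polynomial, then for each edge $e:i\to j$,*
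$$g_e=\lambda\min\{1,2\beta/|e|\}\,\big(r(\mu_j)-r(\mu_i)\big).$$
*If all edges have length $L$, as they do for two modes, then (8) is the zero-width plug-in flow with $\lambda$ replaced by $\lambda\min\{1,2\beta/L\}$.*

Indeed, the derivative of $r$ along $e$ is affine, and the visible part of $e$ is symmetric about its midpoint. Refining the solver therefore strengthens guidance between modes in proportion to $\sqrt{\log N}$, until the threshold is reached. From that point on, one particle suppresses every mode of below-average reward, however far apart the modes are.

**Proposition 5 (The plug-in flow selects modes).** *If $\kappa=1$ and $\beta\ge L/2$, then each $P_i$ converges, and*
$$\lim_{\sigma\to0}P_i\le\pi_i\exp\Big(\lambda\Big[r(\mu_i)-\sum_l\pi_lr(\mu_l)\Big]\Big).$$

The proof is in Appendix C.5.

**The step reward revisited.** Take equal weights at $\pm\mu$ on the line, as in [1]. Smooth their reward $-R\mathbf 1_{x<0}$ inside $[-a,a]$, where $0<a<\mu$.

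- If $\beta\le\mu-a$, then $\Gamma_\beta=0$. As in Theorem 3(i), the correct mode has limiting probability $1/2$.
- If $\beta\ge\mu$, one particle gives limiting probability at least $1-\frac12e^{-\lambda R/2}$, however small $a$ is.

Thus the failure found in [1] survives smoothing up to an exponential budget, and then disappears.

## 5 Conclusion

On separated mixtures, plug-in guidance compares modes using only the parts of the connecting valleys that its samples reach. This produces a bias distinct from the finite-$k$ bias of the plug-in flow. It is removed for all weights and rewards exactly when the samples reach the midpoint of the longest Gabriel edge.

**Limitations and future work.** The results are asymptotic, with fixed centres, reward and $\lambda$, and we report no experiments. They assume a common isotropic covariance, exact GLASS flows and unnormalized gradients. For graphs with cycles and $0<\beta<L/2$, we have not excluded $t_*<1$ in general; Theorem 3 does not need this. Open questions include the subexponential factor in the budget, the case of unequal covariances, and whether another posterior sampler can avoid long edges.

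## A Further background

The positive constants $c,C$ may change from line to line. Through Appendix C.2 they depend only on the centres, unless a compact set of weights is specified. Matrix norms are operator norms, and $D$ is the diameter of the set of centres.

### A.1 The sampler in normal form

Put
$$v=(1-t)^2+t^2\sigma^2,\qquad\alpha=(1-t)^2/v,\qquad S=\sqrt\alpha/\sigma,\qquad x^\circ=t\sigma^2x/v.$$
Gaussian conditioning gives the posterior
$$\sum_iw_i\,\mathcal N(x^\circ+\alpha\mu_i,\alpha\sigma^2I),\qquad w_i\propto\pi_ie^{-|x-t\mu_i|^2/2v}.$$

At inner time $u$, its linear interpolant has components $\mathcal N(ux^\circ+u\alpha\mu_i,n_u^2I)$, where $n_u^2=(1-u)^2+u^2\alpha\sigma^2$. Let $s(u)=u\alpha/n_u$, which increases from $0$ to $S$. Averaging the component velocities shows that the velocity at $ux^\circ+n_uz$ is
$$x^\circ+\dot n_uz+n_u\dot s(u)\,\bar\mu(q(s(u),z)).$$
The GLASS trajectory is therefore $ux^\circ+n_uz_{s(u)}$. Changing $x$ by $dx$ tilts $w$ by $\theta=t\,dx/v$, so
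$$X=x^\circ+\alpha Y_S,\qquad\nabla_xX=\frac tv(\sigma^2I+\alpha J_S).$$
With superscripts indexing the particles, the bracket in (2) equals
$$\frac{1-t}{v}\big(\bar\mu(w)+\hat\Gamma\big)+\frac{t\sigma^2-(1-t)}v\,x,\qquad\hat\Gamma=\frac{\sum_a(\sigma^2I+\alpha J^a)^\top\nabla H(X^a)}{\sum_aH(X^a)}.\tag{10}$$

### A.2 Trapping near the Gabriel graph

Let $K$ be a centre or an edge. Take $y\in K$, and let $\mu_i\in K$ be an endpoint nearest to $y$. If $K$ is an edge, the closed ball about $y$ through $\mu_i$ lies in the closed ball with diameter $K$. By compactness, in either case there is $c_0>0$ such that
$$|y-\mu_l|^2\ge|y-\mu_i|^2+2c_0\qquad\text{for all }\mu_l\notin K.$$

In particular, $\delta$ on an edge is the distance to the nearer endpoint. Also, two edges meet only at centres. Otherwise they would share an endpoint and a further point, and one would contain a third centre.

Expand $q_l/q_i$ at $z$, taking $sy$ to be the point of $sK$ nearest to $z$. This gives
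$$\sum_{\mu_l\notin K}q_l(s,z)\le\eta_K\,e^{Ds\operatorname{dist}(z,sK)-c_0s^2},\qquad\eta_K=\frac{\sum_{\mu_l\notin K}w_l}{\min_{\mu_i\in K}w_i}.\tag{11}$$
Since $K$ is convex, $sK+s'K=(s+s')K$. Solutions of (3) therefore satisfy, for almost every $s$,
$$\frac d{ds}\operatorname{dist}(z_s,sK)\le\operatorname{dist}(z_s',K)\le D\sum_{\mu_l\notin K}q_l(s,z_s).\tag{12}$$

## B Additional results: localization of the Jacobian

Write $\Lambda=\Lambda(w)=\sqrt{1+\log(1/\min_iw_i)}$.

**Lemma 6 (Tube estimates).** *For all $w\in\mathcal W$, $S>0$ and $R\ge0$,*
$$\mathbb E\big[\|J_S\|;\,|\xi|\ge R\big]\le C\Lambda^de^{-R^2/4}.\tag{13}$$
*For $w$ in a compact subset of $\mathcal W$, $S\ge1$ and Borel sets $A$,*
$$\mathbb E\big[\|J_S\|;\,Y_S\in A\big]\le C\nu_S(A),\qquad\|J_S\|\le Ce^{S^2\delta(Y_S)^2/2},\tag{14}$$
*where $\nu_S(dy)=\sum_eS^{d-1}e^{-cS^2\operatorname{dist}(y,e)^2}dy$.*

As $S\to\infty$, the measure $\nu_S$ converges weakly to a multiple of length measure on $G$.

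*Proof.* **Step 1: the density cancels the strongest expansion.** Let $\Sigma(q)$ be the covariance of $\sum_iq_i\delta_{\mu_i}$, and let $\Sigma_s=\Sigma(q(s,z_s))$. The velocity in (3) has $z$-derivative $s\Sigma_s$ and $\theta$-derivative $\Sigma_s$. Hence $M_s=sJ_s$ solves
$$M_s'=\Sigma_s(sM_s+I),\qquad M_0=0.$$
It follows that
$$\|M_S\|\le\int_0^S\|\Sigma_u\|\,e^{\int_u^Ss\|\Sigma_s\|ds}\,du\le Ce^{\int_0^Ss\|\Sigma_s\|ds}.\tag{15}$$
For the last inequality, use $\|\Sigma_u\|\le D^2$ on $u\le1$. On $u\ge1$, insert a factor $u$ and integrate exactly.

The continuity equation gives $p_S(z_S)=\varphi(\xi)\exp(-\int_0^Ss\operatorname{tr}\Sigma_s\,ds)$. Thus
$$\|M_S\|\,p_S(z_S)\le Ce^{-B},\qquad B=\frac{|\xi|^2}2+\int_0^Ss\big(\operatorname{tr}\Sigma_s-\|\Sigma_s\|\big)ds\ge0.\tag{16}$$
The next two steps prove the deterministic bound
$$\operatorname{dist}(z_S,SG)\le Cs_0,\qquad s_0=\Lambda+\sqrt B.\tag{17}$$
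Since $|z_s|\le|\xi|+Cs$, we may assume that $S/s_0$ exceeds any prescribed constant. For the same reason, $|Y_s|\le R_0$ for $s\ge s_0$, where $R_0$ depends only on the centres.

**Step 2: the trajectory approaches $G$.** Define
$$U_s(y)=-\frac1{s^2}\log\sum_iw_ie^{-s^2|y-\mu_i|^2/2}=\min_q\Big\{\frac12\sum_iq_i|y-\mu_i|^2+\frac{\mathrm{KL}(q\|w)}{s^2}\Big\}.$$
The minimizer is $q=q(s,sy)$. So $U_s$ is nonnegative and nonincreasing in $s$, with $\nabla U_s=y-\bar\mu(q)$ and
$$\tfrac12\sum_iq_i|y-\mu_i|^2\le U_s(y)\le\tfrac12\delta(y)^2+\Lambda^2/s^2.$$
Because $Y_s'=-\nabla U_s(Y_s)/s$, we get
$$\int_{s_0}^S|\nabla U_s(Y_s)|^2\,\frac{ds}s\le U_{s_0}(Y_{s_0})\le C.$$

On the product of $\{|y|\le R_0\}$ and the closed simplex, consider the continuous function
$$\Phi(y,q)=|y-\bar\mu(q)|^2+\big(\operatorname{tr}\Sigma(q)-\|\Sigma(q)\|\big)+\Big(\sum_iq_i|y-\mu_i|^2-\delta(y)^2\Big).$$
Its three terms are nonnegative, and the preceding bounds give
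$$\int_{s_0}^S\Phi(Y_s,q(s,z_s))\,\frac{ds}s\le C+\frac B{s_0^2}+\frac{\Lambda^2}{s_0^2}\le C.\tag{18}$$

If $\Phi(y,q)=0$, then $q$ is supported on centres that are collinear and nearest to $y$. A line meets a sphere in at most two points, so there are at most two such centres. Since $y=\bar\mu(q)$, the point $y$ is a centre or the midpoint of a pair whose open diametral ball is empty. Every centre lies on $G$, being joined to its nearest neighbour, so (G) gives $y\in G$ in both cases.

Put $\varepsilon_0=c_0/4D$. By compactness, $\Phi\ge c$ wherever $\operatorname{dist}(y,G)\ge\varepsilon_0$. Given a constant $A_0\ge1$, (18) therefore provides a time $s_1\in[A_0s_0,CA_0s_0]$ and an edge $K$ with
$$\operatorname{dist}(z_{s_1},s_1K)\le\varepsilon_0s_1.$$

**Step 3: the trajectory stays near that edge.** Choose $A_0$ so that $A_0^2\ge4/c_0$ and $D\int_{A_0}^\infty e^{-c_0s^2/4}ds<\varepsilon_0$. Suppose $s\ge s_1$ and $\operatorname{dist}(z_s,sK)\le2\varepsilon_0s$. By (11) and (12), this distance grows at rate at most
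$$De^{\Lambda^2-c_0s^2/2}\le De^{-c_0s^2/4}.$$
As $s_1\ge1$, the distance stays below $2\varepsilon_0s_1$ forever. This proves (17).

**Step 4: integration.** The map $\xi\mapsto z_S$ is a diffeomorphism, so we may regard $\xi$ and $B$ as functions of $z=z_S$. By (16), the measure $\mathbb E[\|J_S\|;z_S\in dz]$ has density at most $CS^{-1}e^{-B}$.

On $\{|\xi|\ge R\}$, (17) gives
$$e^{-B}\le e^{-R^2/4}\exp\!\Big(-\tfrac12\big(\operatorname{dist}(z,SG)/C-\Lambda\big)_+^2\Big).$$
The $u$-neighbourhood of $SG$ has volume at most $Cu^{d-1}(S+u)$. Integration proves (13) for $S\ge1$. For $S<1$, the first inequality in (15) gives $\|J_S\|\le C$, and (13) is a Gaussian tail bound.

When $\Lambda$ is bounded, (17) gives $e^{-B}\le Ce^{-c\operatorname{dist}(z,SG)^2}$. Substituting $z=Sy$ proves the first part of (14). The second follows from (16) and $p_S(Sy)\ge ce^{-S^2\delta(y)^2/2}$. ∎

## C Omitted proofs

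### C.1 Proof of Theorem 1

Let $\tau_e$ be the unit tangent of $e$. In coordinates parallel and perpendicular to $e$, centred at its midpoint, set
$$\omega_e(y)=\chi_1(y^\parallel)\chi_2(y^\perp)\tau_e.$$
Here $\chi_1,\chi_2$ are smooth bump functions with $\int\chi_1=1$ and $\chi_2=1$ near $0$. Choose the support to avoid all centres and all other edges. Then $\int_{e'}\omega_e\cdot dy=\mathbf 1_{e=e'}$, and $\nabla\omega_e$ is symmetric near $G$. Define
$$F_e^S(w)=\mathbb E[J_S^\top\omega_e(Y_S)].$$
All bounds in this proof are uniform for $S\ge1$ and $w$ in a compact subset of $\mathcal W$.

**Convergence.** Exchanging the $S$ and $\theta$ derivatives gives
$$\partial_SF_e^S=\partial_\theta\mathbb E[\omega_e(Y_S)\cdot Y_S']+\mathbb E\big[J_S^\top(\nabla\omega_e-\nabla\omega_e^\top)(Y_S)\,Y_S'\big].$$
Since $Y_S'=(\bar\mu(q)-Y_S)/S$, the first expectation equals
$$-S^{-2}\sum_iw_i\,\mathbb E[\omega_e(\mu_i+\xi/S)\cdot\xi].$$
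Its $\theta$-derivative is $O(e^{-cS^2})$, because $\omega_e$ vanishes near the centres. The second integrand is supported where $Y_S$ lies in a compact set disjoint from $G$. By (14), its expectation is also $O(e^{-cS^2})$. Hence $F_e^S$ converges to a function $F_e$, with error $O(e^{-cS^2})$.

**Differentiability.** Let $\Xi(z;w)$ be the initial point of the solution of (3) with $z_S=z$. Change of variables and implicit differentiation give
$$p_SM_S=-\varphi(\Xi)\,\operatorname{adj}(\nabla_z\Xi)\,\partial_\theta\Xi.\tag{19}$$

Each derivative $y_s$ of the backward solution in $(z,w)$ solves an equation $y_s'=s\Sigma_sy_s+f_s$. The forcing $f_s$ is a polynomial in the derivatives of lower order, with coefficients bounded by a polynomial in $s$. Since $\Sigma_s\succeq0$, the homogeneous equation is nonexpanding backward in time. By induction, the derivatives of $\Xi$ of orders one to three are bounded by $CS^C$.

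Now $F_e^S=S^{-1}\int(p_SM_S)^\top\omega_e(z/S)\,dz$, and the integrand is supported on a set of volume $O(S^d)$. So (19) gives $\|F_e^S\|_{C^2}\le CS^C$. On a closed ball in $\mathcal W$, apply the interpolation inequality
$$\|f\|_{C^1}\le C\|f\|_{C^0}^{1/2}\|f\|_{C^2}^{1/2}$$
to $f=F_e^{n+1}-F_e^n$. These differences are summable in $C^1$, so $F_e\in C^1$.

**Identification.** By (14), the matrix measures $\mathbb E[J_S^\top;Y_S\in dy]$ are bounded and tight. Each subsequential limit has a bounded density $\mathsf A(y)$ with respect to length on $G$. For $f\in C_c^\infty$, the chain rule gives $\mathbb E[J_S^\top\nabla f(Y_S)]=\partial_\theta\mathbb Ef(Y_S)$. Passing to the limit,
$$\int_G\mathsf A\nabla f=\sum_iw_if(\mu_i)(\mu_i-\bar\mu(w)).\tag{20}$$

Suppose the support of $f_0\in C_c^\infty$ meets $G$ only in the interior of $e:i\to j$. Taking $f=f_0(y)\,(y-\mu_i)\cdot n$ with $n\perp\tau_e$ shows that $\mathsf An=0$ almost everywhere on $e$. Taking $f=f_0$ shows that $\mathsf A\tau_e$ is constant on $e$. Testing against $\omega_e$ identifies this constant as $F_e(w)$.

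The limit is therefore unique, which proves (4). Equation (20) becomes (5). ∎

### C.2 Nearly degenerate weights

**Lemma 7.** *For every $w\in\mathcal W$ and every $i$,*
$$\sup_{S>0}\mathbb E\|J_S\|\le C\Lambda^d(1-w_i)^c.$$
*If $e=[\mu_i,\mu_j]$ and $e'$ are distinct edges, then $|F_{e'}(w)|\le C\Lambda^d(1-w_i-w_j)^c$.*

*Proof.* We have $|F_{e'}|\le C\sup_S\mathbb E\|J_S\|$. By (13) with $R=0$, it suffices to treat small values of $1-w_i$ and of $1-w_i-w_j$, respectively.

Let $K$ be a centre or an edge with $\eta=\eta_K$ small, and put $R=D^{-1}\sqrt{c_0\log(1/\eta)}$. While $\operatorname{dist}(z_s,sK)\le R$, (11) gives
$$\sum_{\mu_l\notin K}q_l\le\sqrt\eta\,e^{-c_0s^2/2}.$$
By (12), both bounds hold for all time on $\{|\xi|\le R/2\}$. By (13), the complementary event contributes at most $C\Lambda^d\eta^c$ to $\mathbb E\|J_S\|$.

If $K=\{\mu_i\}$, then on $\{|\xi|\le R/2\}$ we have $\|\Sigma_s\|\le D^2\sqrt\eta\,e^{-c_0s^2/2}$. The first inequality in (15) gives $\|J_S\|\le C\sqrt\eta$ there. This proves the first claim.

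If $K=e$, then on $\{|\xi|\le R/2\}$ we have $\omega_{e'}(Y_S)=0$ for all large $S$. Hence $|F_{e'}|\le C\Lambda^d\eta_e^c$. Put $u=1-w_i-w_j$. If $\min(w_i,w_j)\ge\sqrt u$, then $\eta_e\le\sqrt u$ and we are done. Otherwise one endpoint has weight at least $1-2\sqrt u$, and the first claim applies. ∎

### C.3 Proof of Theorem 2

Until the last step, assume that $r$ has compact support. Then $H$, $1/H$ and $\nabla H$ are bounded, and
$$|\hat\Gamma|\le C\sigma^2+\frac Ck\sum_a\|J^a\|.\tag{21}$$
Constants may now depend on $r,\lambda,\pi$. In Steps 1 and 2 they may also depend on $T$ and $x_0$.

**Step 1: sort the particles by distance.** Fix a closed ball containing the unit neighbourhood of $\{x_t:t\le T\}$, and stop the sampler when it leaves this ball. For $t\le T$ and $x$ in the ball, the weights in (10) lie in a compact subset of $\mathcal W$ and converge uniformly to $w_t(x)$. We also have $\sigma S\le1$, and uniformly $\alpha\to1$, $x^\circ\to0$ and $\sigma S\to1$.

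Fix $\gamma>0$, with $\gamma<\beta/2$ if $\beta>0$. Let $\chi:\mathbb R^d\to[0,1]$ be continuous, equal to $1$ on $\{\delta\le\beta-2\gamma\}$ and to $0$ on $\{\delta\ge\beta-\gamma\}$. If $\beta=0$, then $\chi=0$. Put
$$\hat\Gamma^\chi=\frac{\sum_a\alpha\,\chi(Y^a)(J^a)^\top\nabla H(X^a)}{\sum_aH(X^a)}.$$
Then
$$|\hat\Gamma-\hat\Gamma^\chi|\le C\sigma^2+\frac Ck\sum_a\|J^a\|\,\mathbf 1\{\delta(Y^a)\ge\beta-2\gamma\}.$$
The following estimates are conditional on the current state, and uniform in it.

*Far particles do not occur.* By (6),
$$\mathbb P(\delta(Y_S)>\beta+2\gamma)\le\mathbb P(|\xi|>S(\beta+2\gamma))=o(1/Nk).$$
With probability tending to one, the stopped run contains no such particle.

*Borderline particles contribute little.* The closed set $\{|\delta-\beta|\le2\gamma\}$ meets each edge in length at most $8\gamma$. By (14) and the weak convergence of $\nu_S$,
$$\mathbb E\big[\|J_S\|;\,|\delta(Y_S)-\beta|\le2\gamma\big]\le C\gamma+o(1).$$

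*Near particles average.* Assume $\beta>0$. Independence, (13) and (14) give
$$\mathbb E|\hat\Gamma^\chi|^2\le C(\mathbb E\|J_S\|)^2+\frac Ck\mathbb E\big[\chi(Y_S)\|J_S\|^2\big]\le C+\frac Cke^{(\beta-\gamma)^2/2\sigma^2}=o(N).\tag{22}$$
By symmetry among the particles, $\mathbb E\hat\Gamma^\chi=\mathbb E[J_S^\top\psi^\sigma(Y_S)]$, where
$$\psi^\sigma(y)=\alpha\chi(y)\nabla H(x^\circ+\alpha y)\;\mathbb E\frac k{H(x^\circ+\alpha y)+\sum_{a\ge2}H(X^a)}.$$
Along any convergent sequence of states, $\psi^\sigma\to\chi\nabla\ell_w$ uniformly in $y$, where $w$ is the limiting weight vector. For $\kappa=\infty$ this uses the law of large numbers for the bounded variables $H(X^a)$. Theorem 1, (13) and compactness now give, uniformly in the state,
$$\mathbb E\hat\Gamma^\chi=\sum_eF_e(w_t(x))\int_e\chi\nabla\ell_{w_t(x)}\cdot dy+o(1)=\Gamma_\beta(w_t(x))+O(\gamma)+o(1).$$
For $\beta=0$, both $\hat\Gamma^\chi$ and $\Gamma_\beta$ vanish.

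**Step 2: proof of (i).** Let $\mathsf b$ be the vector field in (8). By (22) and Doob's inequality, the stopped martingale with increments $\frac{1-t_n}{Nv}(\hat\Gamma^\chi-\mathbb E\hat\Gamma^\chi)$ tends to zero uniformly in probability. Combine this with Step 1 and Markov's inequality. Up to and including the stopping index,
$$\bar x_n=x_0+\frac1N\sum_{l<n}\mathsf b(t_l,\bar x_l)+E_n,\qquad\limsup_{\sigma\to0}\mathbb P\big(\max_n|E_n|>\varepsilon\big)\le C\gamma/\varepsilon.$$
Neither $E_n$ nor $C$ depends on $\gamma$, so $\max_n|E_n|\to0$ in probability.

The functions $F_e$ and $g_e$ are $C^1$ in $w$. Hence $\mathsf b$ is Lipschitz on the region considered, and Grönwall's inequality proves convergence of the stopped sampler. In particular, the probability of stopping tends to zero. This proves (i).

**Step 3: proof of (ii).** Let $\varrho=\frac18\min_{j\ne l}|\mu_j-\mu_l|$, and take $\sigma\le1$. Suppose $t\ge1/2$ and $|x-t\mu_i|\le\varrho$. The weights in (10) then satisfy $1-w_i\le Ce^{-c/v}$ and $\Lambda^2\le C/v$. Also $\sigma^2\le4v$. Lemma 7 and (21) give
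$$|\bar\mu(w)-\mu_i|+\mathbb E|\hat\Gamma|\le Cv.$$

By (10), the deviation $\Delta_n=\bar x_n-t_n\mu_i$ obeys
$$\Delta_{n+1}=\Big(1+\frac{a_n}N\Big)\Delta_n+\frac{\zeta_n}N,\qquad a_n=\frac{t_n\sigma^2-(1-t_n)}v,\qquad\zeta_n=\frac{1-t_n}v(\bar\mu(w)-\mu_i+\hat\Gamma).$$
For $1/2\le t_n<1$ we have $-N\le a_n\le2$. Products of the factors $1+a_n/N$ therefore lie in $[0,e^2]$. While $|\Delta_n|\le\varrho$, the conditional mean of $|\zeta_n|$ is at most $C$.

Given $\varepsilon<\varrho$, take $T>1/2$ so close to $1$ that $e^2|x_T-T\mu_i|<\varepsilon/3$. Start the recursion at $\lfloor TN\rfloor$ and stop when $|\Delta_n|>\varepsilon$. Part (i) and Markov's inequality give
$$\limsup_{\sigma\to0}\mathbb P\Big(\max_{n\ge\lfloor TN\rfloor}|\Delta_n|>\varepsilon\Big)\le C(1-T)/\varepsilon.$$
Letting $T\uparrow1$ proves (ii).

**Step 4: general rewards.** Cut off $r$ outside a large ball containing $G$. This does not change (8). By Steps 2 and 3, with probability tending to one the relevant iterates of the modified sampler have norm at most
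$$A_1=1+\sup_t|x_t|+\max_l|\mu_l|.$$
The supremum is over $[0,T]$ in (i) and over $[0,1)$ in (ii). In particular, $A_1$ does not depend on the cutoff.

At such an iterate, $|x^\circ|\le2A_1$. Each posterior component then has mean of norm at most $3A_1$ and covariance at most $\sigma^2I$. By (6) and a union bound, with probability tending to one all particles have norm at most $3A_1+\beta+1$. If the cutoff lies beyond this radius, the original and modified samplers coincide on that event. ∎

### C.4 Proof of Theorem 3

Put $s=t/(1-t)$ and $Z_s=x_t/(1-t)$. Then $x_t=Z_s/(1+s)$, and (8) becomes
$$Z_s'=\bar\mu(q)+\Gamma_\beta(q),\qquad q=q(s,Z_s)\text{ with weights }w=\pi.\tag{23}$$

**Identifying the final mode.** Suppose the velocity in (23) is bounded and the law of $Z_s$ is at most $C\sum_i\mathcal N(s\mu_i,I)$ for all $s$. By Borel–Cantelli, almost surely $\min_i|Z_n-n\mu_i|\le\sqrt n$ for all large integers $n$. Bounded velocity then gives $\delta(x_t)\to0$, so the continuous path $x_t$ converges to a centre. Theorem 2(ii) and dominated convergence over the seed yield
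$$\lim_{\sigma\to0}P_i=\lim_{s\to\infty}\mathbb P(|Z_s/s-\mu_i|<\varrho).\tag{24}$$

**Parts (i) and (ii).** If $\beta=0$, then (23) is (3) with $w=\pi$. If $\beta\ge L/2$ and $\kappa=\infty$, then (9) gives
$$\bar\mu(q)+\Gamma_\beta(q)=\frac{\sum_iq_iH(\mu_i)\mu_i}{\sum_iq_iH(\mu_i)},$$
so (23) is (3) with $w=\tilde\pi$. Both claims follow from (24).

**Part (iii): construction.** Let $e:i\to j$ have length $L$ and unit tangent $\tau$. The points $y^-=\mu_i+\beta\tau$ and $y^+=\mu_j-\beta\tau$ are distinct and are not centres. Choose $R$ with $\mathbb P(|x_0|\le R)\ge1-\varepsilon$, and set $A=2/\varepsilon$.

For a large $Q$ depending only on $R$ and $L$, specified below, choose $r\in C_c^\infty$ with
$$H(\mu_i)=H(y^-)=1,\qquad H(\mu_l)=A\ \ (l\ne i),\qquad H(y^+)=Ae^Q.$$
Then $g_e=\ell_w(\mu_j)-\ell_w(y^+)$. For finite $\kappa$,
$$g_e\le-\kappa\log\big(1+(e^Q-1)/\kappa\big)\le-Q.$$
For $\kappa=\infty$, we have $g_e\le-(e^Q-1)\le-Q$. Moreover $|\nabla\ell_w|\le\sup|\nabla H|/\inf H$. So all visible gaps are bounded by a constant $C_r$ independent of $w$ and $\kappa$.

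Take $\pi_i=\pi_j$ and $\pi_l=\eta\pi_i$ for $l\ne i,j$, with $\eta$ to be chosen last. For small $\eta$,
$$\tilde\pi_j=\frac A{1+A+(m-2)\eta A}\ge1-\varepsilon.$$
By Theorem 2(ii), it remains to show that $t_*=1$ and $x_t\to\mu_i$ whenever $|x_0|\le R$.

**Part (iii): reduction to one dimension.** Put $R_1=2R+2C_r+3$ and $u=q_j/(q_i+q_j)$. While $\operatorname{dist}(Z_s,se)\le R_1$, (11) and the definition of $q$ give
$$1-q_i-q_j\le C\eta e^{-cs^2},\qquad\Lambda(q)^2\le C\big(1+s^2+\log(1/\eta)\big).$$
These constants do not depend on $\eta$. Lemma 7 bounds every flux other than $F_e$ by $C\eta^ce^{-cs^2}$. Apply (5) with $f_l=\mathbf 1_{l=j}$. It gives $F_e=u(1-u)L\tau$ up to an error of the same form. Hence
$$Z_s'=\mu_i+L\big[u+u(1-u)g_e\big]\tau+\mathcal E_s,\qquad|\mathcal E_s|\le C\eta^ce^{-cs^2}.\tag{25}$$
Choose $\eta$ so that the last bound has integral at most $1$ over $[0,\infty)$.

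Define $\zeta_s=\tau\cdot\big(Z_s-s(\mu_i+\mu_j)/2\big)$. Then
$$u=\frac1{1+e^{-sL\zeta_s}},\qquad\zeta_s'=L\big[u-\tfrac12+u(1-u)g_e\big]+\tau\cdot\mathcal E_s.$$
Three bounds keep the trajectory in the tube:

- The component of $Z_s-s\mu_i$ orthogonal to $\tau$ has norm at most $R+1$.
- Since $g_e\le0$, we have $\zeta_s\le sL/2+R+1$.
- When $\zeta_s\le-sL/2$, we have $u\le e^{-s^2L^2/2}$ and $(\zeta_s+sL/2)'\ge-LC_ru-|\mathcal E_s|$. Thus $\zeta_s\ge-sL/2-R-1-2C_r$.

Together they give $\operatorname{dist}(Z_s,se)\le R_1-1$. So the solution exists for all $s$, and (25) always holds.

**Part (iii): the wrong mode wins.** Suppose $\zeta_s\ge-2$ throughout $[0,1]$. Then $u(1-u)\ge c_1$ on this interval, where $c_1>0$ depends only on $R$ and $L$. It follows that
$$\zeta_1\le R+1+L/2-Lc_1Q.$$
Choose $Q$ to make the right side less than $-2$. This is a contradiction, so $\zeta_s<-2$ at some time $s\le1$.

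While $\zeta_s\le0$, we have $\zeta_s'\le|\mathcal E_s|$. Hence $\zeta_s\le-1$ from that time on. Therefore $u\to0$, $Z_s'\to\mu_i$ and $x_t\to\mu_i$. ∎

### C.5 Proof of Proposition 5

Use (23), take $p_s$ with weights $\pi$, and let $V_s(z)=\lambda\sum_iq_i(s,z)r(\mu_i)$. Write $\Gamma=\Gamma_\beta(q)$ and $\bar\mu=\bar\mu(q)$. By (9), $\Gamma$ is bounded and $\nabla V_s=s\Gamma$.

Differentiating $p_sV_s=\lambda\sum_i\pi_ir(\mu_i)\varphi(z-s\mu_i)$ gives
$$\partial_s(p_sV_s)=-\operatorname{div}(p_s\Gamma+p_sV_s\bar\mu).$$
The continuity equation for $p_s$ turns this into
$$\operatorname{div}(p_s\Gamma)=-p_s(\partial_sV_s+\bar\mu\cdot\nabla V_s).$$

Let $\tilde p_s$ be the density of $Z_s$. Along trajectories,
$$\frac d{ds}\log\frac{\tilde p_s}{p_s}(Z_s)=-\frac{\operatorname{div}(p_s\Gamma)}{p_s}(Z_s)=\frac d{ds}V_s(Z_s)-s|\Gamma|^2.$$
Since $\tilde p_0=p_0$ and $V_0=\lambda\sum_l\pi_lr(\mu_l)$ is constant, we obtain $\tilde p_s\le p_se^{V_s-V_0}$.

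The function $V_s$ is uniformly bounded, so (24) applies. On $\{|z/s-\mu_i|<\varrho\}$, it converges uniformly to $\lambda r(\mu_i)$, and the $p_s$-mass of this set converges to $\pi_i$. The claimed bound follows. ∎
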